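\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Md}{\mathcal{M}_{\downarrow}}
\newcommand{\MISE}{\mathrm{MISE}}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\begin{center}
{\bf\LARGE On the Efficiency of Integral Theorems\\[4pt] for Density Estimation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Ho and Walker showed that the sin function gives the kernel of least square integral among all integral theorems based on cyclic functions. We determine how far it can be improved when the bias is also counted. We study product kernels with a common factor and bandwidth, and square integrable densities on $\R^d$ whose characteristic function is nonzero on a set of infinite measure. The loss of a kernel is the worst limiting ratio of its mean integrated square error, at its best bandwidth, to that of the best kernel whose factor has a monotone Fourier transform with values in $[0,1]$. Over all these densities, the loss of the sin function is exactly $1/\min_u\{u^{2d}+(1-u)^2\}$. Over those whose characteristic function decreases in modulus in each coordinate, no kernel has a loss below the root of $\gamma=(\sqrt\gamma\,\artanh\gamma^{-1/2})^d$. An explicit kernel attains this bound, and cyclic functions approach it without reaching it. For this class and $d=1$ the comparison is with all kernels, and the classical factor $2$ of the sin function is reduced to $x_0^2=1.439\ldots$, where $x_0\tanh x_0=1$.
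\end{abstract}

\section{Introduction}

The Fourier integral theorem turns a sample into a density estimator, and \citet{HW21} observed that it is one member of a large family. Its sin function can be exchanged for another $2\pi$-periodic, or cyclic, function $\phi$ with $\int_0^{2\pi}\phi(x)\,dx=0$ and $\int_\R\phi(x)/x\,dx=1$. Put $K(x)=\phi(x)/x$. Given independent observations $X_1,\ldots,X_n$ from a density $m$ on $\R^d$, the resulting estimator is
\begin{equation}\label{eq:est}
\widehat m_R(y)=\frac1n\sum_{i=1}^n\prod_{j=1}^d R\,K\big(R(y_j-X_{ij})\big).
\end{equation}
The choice $\phi(x)=\sin(x)/\pi$ gives the Fourier estimator studied by \citet{Davis77} and \citet{HW20}. Ho and Walker asked which $\phi$ is best. Their bound on the bias has the same order for every $\phi$, so they compared variances. They proved that the sin function minimizes $\int K^2$, and found a different minimizer when this integral is weighted by a Cauchy density.

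Two familiar densities show that the bias changes the ranking. For the exponential density, the mean integrated square error of the Fourier estimator at its best $R$ is asymptotically $27\%$ above that of the best kernel for this density. For the Laplace density the excess is $20\%$. Now take the single kernel whose Fourier transform is
\begin{equation}\label{eq:intro}
\Big(1-x_0\sqrt{(1-|t|^{-1/2})_+}\Big)_+,\qquad x_0\tanh x_0=1,\quad x_0=1.1996\ldots.
\end{equation}
The two figures become $4\%$ and $6\%$; see Example~\ref{ex:power}. This raises two questions. How much can the sin function lose to an integral theorem tailored to the density? And which fixed kernel loses least in the worst case?

To state the answers, call any nonzero real $K\in L^2(\R)$ a \emph{kernel}. It is always used as in~\eqref{eq:est}, with the same factor and the same $R$ in every coordinate. We identify $K$ with its Fourier transform $\kappa(t)=\int e^{itx}K(x)\,dx$ and put $\kappa_R(t)=\kappa(t/R)$. The mean integrated square error of~\eqref{eq:est} is written $\MISE_n(\kappa_R)$. A kernel is a \emph{taper} if $\kappa$ is even, takes values in $[0,1]$, and is nonincreasing on $[0,\infty)$. The normal kernel is a taper. So is the kernel of a cyclic function with nonnegative sine coefficients summing to one, since
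\begin{equation}\label{eq:cyclic}
\phi(x)=\frac1\pi\sum_{k\ge1}\theta_k\sin(kx)\qquad\text{corresponds to}\qquad\kappa(t)=\sum_{k>|t|}\theta_k .
\end{equation}
The sin function itself corresponds to $\sigma=\mathbf 1_{[-1,1]}$.

The \emph{spectrum} of $m$ is $w(t)=|\mathbb E\exp(it^\top X_1)|^2$. Let $\M$ be the class of square integrable densities for which $\{w>0\}$ has infinite measure. Let $\Md\subset\M$ consist of those with a \emph{monotone spectrum}, meaning that moving one coordinate of $t$ away from zero never increases $w(t)$. This subclass contains products of normal, Laplace, exponential and Cauchy densities, and dependent densities such as the spherical Student densities. A correlated normal density is in $\M$ but not in $\Md$. The \emph{loss} of a kernel over a class $\mathcal C$ is
\begin{equation}\label{eq:loss}
\Lambda(\kappa,\mathcal C)=\sup_{m\in\mathcal C}\ \limsup_{n\to\infty}\ \frac{\inf_{R>0}\MISE_n(\kappa_R)}{\inf_{\lambda\text{ a taper}}\MISE_n(\lambda)}.
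\end{equation}
The taper in the denominator may depend on $m$ and $n$. We shall see that over $\Md$ the loss is unchanged if the denominator runs over all kernels with $|\lambda|\le1$, and, when $d=1$, over all kernels.

\begin{table}[t]
\centering
\begin{tabular}{lllccccc}
\toprule
Class & Kernel & Result & $d=1$ & $d=2$ & $d=3$ & $d=10$ & $d\to\infty$\\
\midrule
$\Md$ & sin & Corollary~\ref{cor:sin} & 2 & 2.62 & 3.15 & 6.06 & $d/\log d$\\
$\Md$ & best kernel & Theorem~\ref{thm:opt} & 1.44 & 1.72 & 1.97 & 3.27 & $d/(3\log d)$\\
$\M$ & sin & Theorem~\ref{thm:sin} & 2 & 3.46 & 5.05 & 19.66 & $(d/\log d)^2$\\
$\M$ & best taper & Theorem~\ref{thm:all} & & & & & $(d/(3\log d))^2$\\
\bottomrule
\end{tabular}
\caption{Values of the loss~\eqref{eq:loss}. The first three rows are rounded from exact formulas. The last row is determined only asymptotically.}
\label{tab}
\end{table}

Table~\ref{tab} summarizes the results. The main one is a lower bound on the loss over $\Md$ that holds for every kernel and is attained in every dimension. For $d=1$ the extremal kernel is~\eqref{eq:intro}. We also give a formula for the loss of every taper over $\Md$, and the exact loss of the sin function over $\M$. The lower bounds use only product densities, and only competitors of the form $\phi(x)=\{(1-u)\sin x+u\sin(kx)\}/\pi$ with $0<u<1$. The table would therefore be the same if the denominator of~\eqref{eq:loss} ran over these integral theorems alone.

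The best kernel for a given density was found by \citet{WL63}, and \citet{Cline88} showed that the admissible kernels are those whose transform takes values in $[0,1]$. \citet{Davis77} showed that the Fourier estimator has the optimal order of error under standard decay conditions on the spectrum; see \citet{GHU} for a later account. For $d=1$ the factor $2$ is classical, and we claim no novelty for it. It comes from the inequality $\min(a,b)\le2ab/(a+b)$, which compares truncation with linear shrinkage; see for example \citet{DLM90}. Monotone filters were used as a benchmark by \citet{CT01}, and by \citet{Rigollet06} for univariate densities. Those authors estimate the whole filter from the data, whereas an integral theorem has only $R$ to adjust.

The optimal shapes of \citet{Epa69} and \citet{Pinsker80} are each tied to one order of smoothness. Kernels whose transform is flat near the origin serve all orders at once \citep{Devroye92,PR99}. We know of no earlier determination of the best such shape in the sense of~\eqref{eq:loss}, even for $d=1$, nor of the sharp constants for the sin function when $d\ge2$.

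Section~\ref{sec:loss} computes the loss of given integral theorems, and Section~\ref{sec:opt} minimizes it. Section~\ref{sec:disc} records what remains open. The densities used in the lower bounds are constructed in the Appendix.

\section{Loss of Integral Theorems}\label{sec:loss}

We treat the Fourier integral theorem over $\M$ in Section~\ref{sec:fourier}, and general integral theorems over $\Md$ in Section~\ref{sec:general}. Both use the asymptotic mean integrated square error
\[
A_n(\kappa)=b(\kappa)+\frac{V(\kappa)^d}{\pi^dn},
\]
where
\[
b(\kappa)=\frac1{(2\pi)^d}\int_{\R^d}\Big|1-\prod_{j=1}^d\kappa(t_j)\Big|^2w(t)\,dt,\qquad V(\kappa)=\int_0^\infty|\kappa(s)|^2\,ds=\pi\int_\R K^2 .
\]
Here $b$ is the integrated square bias, and $V/\pi$ is the quantity minimized by Ho and Walker. Note that $V(\kappa_R)=RV(\kappa)$.

By Parseval's identity, $\MISE_n(\kappa)=A_n(\kappa)-n^{-1}\|\mathbb E\widehat m_1\|_2^2$, and $\|\mathbb E\widehat m_1\|_2^2\le2\|m\|_2^2+2b(\kappa)$. Since $nw|1-z|^2+|z|^2\ge nw/(1+nw)$ for all complex $z$, each $m\in\M$ satisfies
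\[
nA_n(\kappa)\ge\frac1{(2\pi)^d}\int_{\R^d}\frac{nw}{1+nw}\longrightarrow\infty .
\]
Hence $\MISE_n(\kappa)/A_n(\kappa)\to1$ uniformly over all kernels. From now on we use $A_n$ in place of $\MISE_n$ in~\eqref{eq:loss}.

\subsection{The Fourier integral theorem}\label{sec:fourier}

The first result requires no smoothness and allows any dependence between the coordinates.

\begin{theorem}\label{thm:sin}
Let $C_d=1/\min_{0\le u\le1}\{u^{2d}+(1-u)^2\}$. For every $m\in\M$, every $n\ge1$ and every taper $\lambda$,
\begin{equation}\label{eq:sinbound}
\inf_{R>0}A_n(\sigma_R)\le C_d\,A_n(\lambda).
\end{equation}
Moreover $\Lambda(\sigma,\M)=C_d$, and $C_d\sim(d/\log d)^2$ as $d\to\infty$.
\end{theorem}

All the lower bounds in the paper rest on the next lemma.

\begin{lemma}\label{lem:test}
Let $\kappa$ be any kernel and let $\gamma<\infty$. Suppose either that $\Lambda(\kappa,\Md)\le\gamma$ and $a=0$, or that $\Lambda(\kappa,\M)\le\gamma$ and $0<a<1$. Then for all $W>0$ and $0<u<1$ there are numbers $\rho_k>0$ and $c_k\to1$ such that
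\[
\limsup_{k\to\infty}\left\{\frac W{1-a}\int_a^1\big(1-c_k|\kappa(t/\rho_k)|\big)^2dt+\big(\rho_kV(\kappa)\big)^d\right\}\le\gamma\big\{W(1-u)^2+u^{2d}\big\}.
\]
\end{lemma}

We defer the proof to the Appendix and describe the idea here. Take a product density whose factor has a low spectral plateau on $[aT,T]$, with $T$ large. The bias then comes from one coordinate at a time, while the variance is a product over all $d$ coordinates. A competitor that multiplies the plateau by $u$ pays $(1-u)^2$ in bias and $u^{2d}$ in variance. The sample size sets the relative weight $W$. The left side is the corresponding cost of $\kappa$ at $R=\rho_kT$.

If $\kappa$ is a taper, then $(1-c_k\kappa)^2=(1-\kappa)^2+o(1)$ uniformly, and $\kappa(t/\rho_k)\le\kappa(a/\rho_k)$ for $t\ge a$. Putting $s=a/\rho_k$ and then letting $a\uparrow1$, we find that
\begin{equation}\label{eq:point}
\inf_{s>0}\Big\{W(1-\kappa(s))^2+\big(V(\kappa)/s\big)^d\Big\}\le\Lambda(\kappa,\M)\big\{W(1-u)^2+u^{2d}\big\}
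\end{equation}
for all $W>0$ and $0<u<1$.

\begin{proof}[Proof of Theorem~\ref{thm:sin}]
We may take $\lambda$ to be right continuous on $[0,\infty)$. Choose $R\ge0$ at random, with
\[
\mathbb P(R>s)=\min\{1,\,C_d\lambda(s)^{2d}\},\qquad s\ge0.
\]
At $R=0$ we interpret $A_n(\sigma_R)$ as its limit $\|m\|_2^2$. For $t\in\R^d$ and $s=\max_j|t_j|$, the definition of $C_d$ gives
\[
\mathbb P(R\le s)=\big(1-C_d\lambda(s)^{2d}\big)_+\le C_d(1-\lambda(s))^2\le C_d\Big(1-\prod_j\lambda(t_j)\Big)^2 .
\]
Integrating against $w$ yields $\mathbb E\,b(\sigma_R)\le C_d\,b(\lambda)$. Next, $V(\sigma_R)=R$, and $s\lambda(s)^2\le\int_0^s\lambda^2$ by monotonicity. Therefore
\[
\mathbb ER^d\le C_d\int_0^\infty d\,s^{d-1}\lambda(s)^{2d}\,ds\le C_d\int_0^\infty d\,\Big(\int_0^s\lambda^2\Big)^{d-1}\lambda(s)^2\,ds=C_dV(\lambda)^d .
\]
Thus $\mathbb EA_n(\sigma_R)\le C_dA_n(\lambda)$, which proves~\eqref{eq:sinbound} and $\Lambda(\sigma,\M)\le C_d$.

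For the reverse inequality take $\kappa=\sigma$ and $W=1$ in~\eqref{eq:point}. The second term on the left is at least one if $s\le1$, and the first equals one if $s>1$. Minimizing over $u$ gives $\Lambda(\sigma,\M)\ge C_d$.

Finally, $u=1-(\log d)/d$ gives $1/C_d\le(1+\log^2d)/d^2$. For fixed $0<\varepsilon<1$ and large $d$, each $u\in[0,1]$ satisfies either $1-u\ge(1-\varepsilon)(\log d)/d$ or $u^{2d}\ge d^{-2+\varepsilon}$. The asymptotic formula follows.
\end{proof}

Some condition on $\lambda$ beyond $0\le\lambda\le1$ is necessary here; see Section~\ref{sec:nec}.

\subsection{General integral theorems}\label{sec:general}

Over $\Md$, the loss of a taper depends on how much of its transform lies near one. For any kernel we measure this by
\[
H_\kappa(q)=\int_0^\infty\Big(1-\frac{(1-|\kappa(s)|)^2}{q^2}\Big)_+ds,\qquad0<q\le1 .
\]
This function is nondecreasing. It is finite and continuous for $q<1$, because $\kappa\in L^2$. Like $V$, it is multiplied by $R$ when $\kappa$ is replaced by $\kappa_R$.

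\begin{theorem}\label{thm:formula}
Let $\kappa$ be a taper and let $\gamma>1$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\Lambda(\kappa,\Md)\le\gamma$.
\item[(ii)] For all $0<q<1$,
\begin{equation}\label{eq:H}
H_\kappa(q)\ge\frac{\gamma^{-1/d}\,V(\kappa)}{1-q^2/\gamma}.
\end{equation}
\item[(iii)] For every kernel $\lambda$ with $|\lambda|\le1$, the choice $R=\gamma^{1/d}V(\lambda)/V(\kappa)$ gives $A_n(\kappa_R)\le\gamma A_n(\lambda)$ for all $n\ge1$ and all $m\in\Md$.
\end{enumerate}
The implication from (i) to (ii) holds for every kernel $\kappa$, whether or not it is a taper.
\end{theorem}

The value of $R$ in (iii) does not involve the density. So any bound on $A_n(\lambda)$ over a subclass of $\Md$ passes to $\kappa$ at the cost of the factor $\gamma$. The proof uses two comparisons of biases, the second of which is a coordinatewise use of Hardy's lemma on monotone weights. For $\gamma\ge1$ put
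\[
G_\gamma(u)=\big(1-\sqrt\gamma\,(1-u)\big)_+,\qquad 0\le u\le1 .
\]

\begin{lemma}\label{lem:bias}
Let $\alpha$ and $\beta$ be even measurable functions with values in $[0,1]$.
\begin{enumerate}
\item[(a)] For every $m\in\M$ we have $b(G_\gamma\circ\alpha)\le\gamma\,b(\alpha)$.
\item[(b)] If $m\in\Md$ and $\int_0^s(1-\alpha)^k\le\int_0^s(1-\beta)^k$ for $k=1,2$ and all $s>0$, then $b(\alpha)\le b(\beta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $G_\gamma(uu')>0$, then $G_\gamma(u)$ and $G_\gamma(u')$ are positive, and
\[
G_\gamma(u)G_\gamma(u')-G_\gamma(uu')=(\gamma-\sqrt\gamma)(1-u)(1-u')\ge0 .
\]
So $G_\gamma(u)G_\gamma(u')\ge G_\gamma(uu')$ in all cases. By induction,
\[
0\le1-\prod_jG_\gamma(u_j)\le1-G_\gamma\Big(\prod_ju_j\Big)\le\sqrt\gamma\,\Big(1-\prod_ju_j\Big).
\]
Put $u_j=\alpha(t_j)$, square, and integrate against $w$.

(b) Let $0\le c\le1$. Expanding the square of $1-c\alpha=(1-c)+c(1-\alpha)$ shows that $\int_0^s(1-c\alpha)^2\le\int_0^s(1-c\beta)^2$ for all $s$. The upper level sets of a nonincreasing function $\omega\ge0$ are intervals starting at zero, so
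\[
\int_0^\infty(1-c\alpha)^2\omega\le\int_0^\infty(1-c\beta)^2\omega .
\]
Now replace $\beta(t_j)$ by $\alpha(t_j)$ in the integral defining $b(\beta)$, one coordinate at a time. With the other coordinates fixed, let $c$ be the product of the other factors, and let $\omega(s)$ be the sum of the values of $w$ at $t_j=\pm s$. The last display shows that no replacement increases the integral.
\end{proof}

Suppose that $m\in\Md$ and $|\lambda|\le1$, and let $\lambda^\sharp$ be the even nonincreasing rearrangement of $|\lambda|$. It is a taper with $V(\lambda^\sharp)=V(\lambda)$. Part (b) and the inequality $|1-z|\ge1-|z|$ give $b(\lambda^\sharp)\le b(|\lambda|)\le b(\lambda)$. When $d=1$, an arbitrary $\lambda$ can first be replaced by $\min(|\lambda|,1)$, which increases neither $b$ nor $V$. This proves the assertion made after~\eqref{eq:loss}.

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
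It is clear that (iii) implies (i).

\emph{From (i) to (ii).} Let $\kappa$ be any kernel and write $V=V(\kappa)$. Fix $0<q<1$ and $h>H_\kappa(q)$, and apply Lemma~\ref{lem:test} with
\[
a=0,\qquad u=1-q^2/\gamma,\qquad W=d\,(V/h)^du^{d-1}/q^2 .
\]
The set $\{|\kappa|>(1-q)/2\}$ has finite measure, so dominated convergence gives $H_{c_k\kappa}(q)\le h$ for large $k$. Since $z^2\ge q^2\{1-(1-z^2/q^2)_+\}$ for all real $z$, we then have
\[
\int_0^1\big(1-c_k|\kappa(t/\rho_k)|\big)^2dt\ge q^2(1-\rho_kh).
\]
With $x=\rho_kh$, the lemma yields
\[
\inf_{x\ge0}\big\{Wq^2(1-x)+(V/h)^dx^d\big\}\le\gamma W(1-u)^2+\gamma u^{2d}.
\]
The function of $x$ is convex, and by the choice of $W$ its derivative vanishes at $x=u$. The infimum is therefore its value there. As $q^2=\gamma(1-u)$, the terms containing $W$ cancel, leaving $(V/h)^du^d\le\gamma u^{2d}$. Thus $h\ge\gamma^{-1/d}V/u$, and~\eqref{eq:H} follows on letting $h\downarrow H_\kappa(q)$.

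\emph{From (ii) to (iii).} By rearrangement we may assume that $\lambda$ is a taper. Put $r=V(\lambda)$ and rename $\kappa_R$ as $\kappa$. Then $V(\kappa)^d=\gamma r^d$, so it is enough to prove that $b(\kappa)\le\gamma b(\lambda)$. Condition~\eqref{eq:H} now reads $H_\kappa(q)\ge r/(1-q^2/\gamma)$, and it extends to $q=1$ by monotonicity.

We first show that
\begin{equation}\label{eq:B}
B(s):=\int_0^s(1-\kappa)^2\le\gamma\,(\sqrt s-\sqrt r)_+^2,\qquad s>0 .
\end{equation}
Let $q=1-\kappa(s)$. If $q=0$, then $B(s)=0$. Otherwise $q^2H_\kappa(q)=q^2s-B(s)$, because $\kappa$ is nonincreasing. With $u=1-q^2/\gamma$ this gives
\[
0\le B(s)\le\gamma(1-u)(s-r/u)=\gamma\,(s+r-us-r/u)\le\gamma(\sqrt s-\sqrt r)^2 .
\]
In particular $s\ge r/u>r$ in this case, and~\eqref{eq:B} follows.

Now put $\beta=G_\gamma\circ\lambda$. This function is nonincreasing on $[0,\infty)$, so for some $s_0\ge0$ it is positive on $(0,s_0)$ and zero on $(s_0,\infty)$. We have $\int_0^s\lambda\le\min(s,\sqrt{sr})$ by the Cauchy--Schwarz inequality. Hence, for $0<s\le s_0$,
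\[
\int_0^s(1-\beta)=\sqrt\gamma\int_0^s(1-\lambda)\ge\sqrt{\gamma s}\,(\sqrt s-\sqrt r)_+\ge\sqrt{sB(s)} .
\]
Two further applications of the Cauchy--Schwarz inequality give
\[
\int_0^s(1-\kappa)\le\sqrt{sB(s)}\le\int_0^s(1-\beta)\le\Big(s\int_0^s(1-\beta)^2\Big)^{1/2}.
\]
Thus $\int_0^s(1-\kappa)^k\le\int_0^s(1-\beta)^k$ for $k=1,2$ and $s\le s_0$. These inequalities persist for $s>s_0$, where $1-\beta=1$. The two parts of Lemma~\ref{lem:bias} now give $b(\kappa)\le b(\beta)\le\gamma b(\lambda)$.
\end{proof}

For the sin function $V(\sigma)=1$ and $H_\sigma\equiv1$, which gives the following.

\begin{corollary}\label{cor:sin}
The loss $S_d=\Lambda(\sigma,\Md)$ is the root of $S^{-1}+S^{-1/d}=1$. In particular $S_1=2$ and $S_2=(3+\sqrt5)/2$.
\end{corollary}

The equation can be written $\log S_d=-d\log(1-1/S_d)$. Hence $S_d\log S_d\sim d$, that is, $S_d\sim d/\log d$.

Letting $q\downarrow0$ in~\eqref{eq:H} shows that the loss is infinite unless $|\kappa|=1$ on a set of positive measure. It is therefore infinite for the normal and Epanechnikov kernels. For a taper in dimension one, Theorem~\ref{thm:formula} becomes the formula
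\begin{equation}\label{eq:one}
\Lambda(\kappa,\Md)=\sup_{0<q<1}\Big\{q^2+\frac{V(\kappa)}{H_\kappa(q)}\Big\}.
\end{equation}
If $\kappa$ is a step function, then $H_\kappa$ is concave in $q^2$ between consecutive values of $1-\kappa$. The expression in braces is convex in $q^2$ there, so only the endpoints need checking. The next three examples have $d=1$.

\begin{example}[Two sines]
Let $\phi(x)=(2\sin x+\sin3x)/(3\pi)$. Then $V=11/9$, $H(2/3)=1$ and $H(1)=19/9$. The loss is $\max\{5/3,\,30/19\}=5/3$.
\end{example}

\begin{example}[The spline of Ho and Walker]
Their piecewise quadratic cyclic function has $\theta_k$ proportional to $k^{-3}$ for odd $k$, and zero for even $k$. Thus $\kappa\approx0.0492$ on $(1,3)$, $\kappa\approx0.0140$ on $(3,5)$, and $V\approx1.0054$. At $q=1-\kappa(2)$ the expression in~\eqref{eq:one} is about $1.909$. For $q\ge1-\kappa(4)$ we have $H(q)>1.13$, and the expression is below $1.9$. The loss is therefore about $1.91$, a little less than that of the sin function.
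\end{example}

\begin{example}[Trapezoids]
Let $\kappa$ equal one on $[0,1]$ and fall linearly to zero on $[1,1+\ell]$, as in \citet{PR99}. Then $V=1+\ell/3$ and $H(q)=1+2\ell q/3$. The expression in~\eqref{eq:one} is convex in $q$, so the loss is
\[
1+\max\Big\{\frac\ell3,\ \frac{3+\ell}{3+2\ell}\Big\}.
\]
It equals $9/5$ for the de la Vall\'ee Poussin kernel $\ell=1$. Its least value is $1+1/\sqrt2>5/3$, so no trapezoid does as well as the two sines above.
\end{example}

\section{Optimal Kernels}\label{sec:opt}

We now minimize the loss. Over $\Md$ we solve the problem exactly, among all kernels. Over $\M$ we solve it among tapers, to first order as $d\to\infty$.

\subsection{Optimal kernel for monotone spectra}

The function
\[
v(\gamma)=\int_0^1\frac{dq}{1-q^2/\gamma}=\sqrt\gamma\,\artanh(\gamma^{-1/2})=\sum_{k\ge0}\frac{\gamma^{-k}}{2k+1}
\]
decreases from $\infty$ to $1$ on $(1,\infty)$. So the equation $\gamma=v(\gamma)^d$ has a unique root $\gamma_d>1$. Define the compactly supported taper
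\[
\kappa^*(t)=\Big(1-\sqrt{\gamma_d\,(1-|t|^{-1/2})_+}\Big)_+ .
\]

\begin{theorem}\label{thm:opt}
Let $d\ge1$.
\begin{enumerate}
\item[(a)] Every kernel satisfies $\Lambda(\kappa,\Md)\ge\gamma_d$.
\item[(b)] We have $\Lambda(\kappa^*,\Md)=\gamma_d$, and the dilates of $\kappa^*$ are the only tapers with this loss.
\item[(c)] No kernel $\phi(x)/x$ with $\phi$ cyclic has loss $\gamma_d$ over $\Md$. For each integer $N\ge1$, the trigonometric polynomial
\[
\phi_N(x)=\frac1\pi\sum_{k\ge1}\Big\{\kappa^*\Big(\frac{k-1}N\Big)-\kappa^*\Big(\frac kN\Big)\Big\}\sin(kx)
\]
gives an integral theorem whose loss over $\Md$ is at most $(1+1/N)^d\gamma_d$.
\end{enumerate}
\end{theorem}

In the first two dimensions the constants are
\[
\gamma_1=x_0^2=1.4392\ldots,\qquad\gamma_2=\coth^2(1)=1.7240\ldots,
\]
with $x_0$ as in~\eqref{eq:intro}. Since $\log v(\gamma)\sim1/(3\gamma)$, we have $\gamma_d\sim d/(3\log d)$, and so $S_d/\gamma_d\to3$. The kernel $K^*$ with transform $\kappa^*$ is also absolutely integrable, unlike $\sin(x)/(\pi x)$. Indeed $K^*$ is bounded, and the derivative of $\kappa^*$ lies in $L^{3/2}$. So $xK^*(x)\in L^3$ by the Hausdorff--Young inequality, and H\"older's inequality applies.

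\begin{proof}
(a) For $z\ge0$, direct integration gives
\[
\int_0^1\Big(1-\frac{(1-z)^2}{q^2}\Big)_+dq=\big(1-|1-z|\big)_+^2\le z^2,
\]
with equality exactly when $z\le1$. Put $z=|\kappa(s)|$ and integrate over $s$. We obtain
\begin{equation}\label{eq:VH}
\int_0^1H_\kappa(q)\,dq\le V(\kappa),
\end{equation}
with equality exactly when $|\kappa|\le1$ almost everywhere. Suppose that $\gamma>1$ and $\Lambda(\kappa,\Md)\le\gamma$. Integrating~\eqref{eq:H}, which holds for every such kernel, gives
\begin{equation}\label{eq:chain}
\gamma^{-1/d}\,v(\gamma)\,V(\kappa)\le\int_0^1H_\kappa(q)\,dq\le V(\kappa).
\end{equation}
Hence $v(\gamma)^d\le\gamma$, which means $\gamma\ge\gamma_d$.

(b) Let $\mu_\kappa(p)$ be the measure of $\{s>0:(1-|\kappa(s)|)^2<p\}$. By Fubini's theorem,
\begin{equation}\label{eq:mu}
q^2H_\kappa(q)=\int_0^{q^2}\mu_\kappa(p)\,dp .
\end{equation}
For $\kappa^*$ we have $\mu_{\kappa^*}(p)=(1-p/\gamma_d)^{-2}$ on $(0,1)$, and so $H_{\kappa^*}(q)=(1-q^2/\gamma_d)^{-1}$. The case of equality in~\eqref{eq:VH} gives $V(\kappa^*)=v(\gamma_d)=\gamma_d^{1/d}$. Thus~\eqref{eq:H} holds with $\gamma=\gamma_d$, and Theorem~\ref{thm:formula} and (a) show that the loss is $\gamma_d$.

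Conversely, let any kernel $\kappa$ have loss $\gamma_d$, and dilate it so that $V(\kappa)=V(\kappa^*)$. Both inequalities in~\eqref{eq:chain} are then equalities at $\gamma=\gamma_d$. So $|\kappa|\le1$ almost everywhere, and $H_\kappa=H_{\kappa^*}$ on $(0,1)$ by~\eqref{eq:H} and continuity. As $\mu_\kappa$ is monotone and $\mu_{\kappa^*}$ is continuous, \eqref{eq:mu} gives $\mu_\kappa=\mu_{\kappa^*}$ on $(0,1)$. Therefore the even nonincreasing rearrangement of $|\kappa|$ is $\kappa^*$. If $\kappa$ is a taper, then $\kappa=\kappa^*$ almost everywhere.

(c) If $xK(x)$ is $2\pi$-periodic, the distributional derivative of $\kappa$ is supported on the integers. So $\kappa$ is constant between consecutive integers, and the rearrangement of $|\kappa|$ cannot be a dilate of $\kappa^*$.

The coefficients of $\phi_N$ are nonnegative and sum to one. By~\eqref{eq:cyclic}, a dilate of its transform is $\widetilde\kappa(t)=\kappa^*(\lfloor N|t|\rfloor/N)$. We have $\kappa^*\le\widetilde\kappa\le1$ and
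\[
V(\widetilde\kappa)\le V(\kappa^*)+1/N\le(1+1/N)V(\kappa^*).
\]
Hence $A_n(\widetilde\kappa_R)\le(1+1/N)^dA_n(\kappa^*_R)$ for all $R$, $n$ and $m$.
\end{proof}

The kernel $\kappa^*$ is designed for the worst case. The next example gives the figures for ordinary densities quoted in the introduction.

\begin{example}[Polynomial decay]\label{ex:power}
Let $d=1$ and $w(t)\sim|t|^{-p}$ with $p>1$. The exponential density has $p=2$ and the Laplace density has $p=4$. For a taper equal to one on $[-1,1]$, we have $b(\kappa_R)\sim\pi^{-1}I_pR^{1-p}$ as $R\to\infty$, where $I_p=\int_1^\infty(1-\kappa(s))^2s^{-p}\,ds$. The least value of $A_n$ over all kernels is $\pi^{-1}\int_0^\infty w/(1+nw)$. Rescaling by $n^{1/p}$ shows that the ratio in~\eqref{eq:loss} converges to
\[
\min_{\rho>0}\big\{I_p\,\rho^{1-p}+V(\kappa)\rho\big\}\Big/\int_0^\infty\frac{dt}{1+t^p}.
\]
For the sin function $I_p=1/(p-1)$ and $V=1$, and the limits for $p=2$ and $p=4$ are about $1.27$ and $1.20$. For $\kappa^*$ we have $I_2\approx0.4661$, $I_4\approx0.0685$ and $V=\gamma_1$, and the limits are about $1.04$ and $1.06$.
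\end{example}

\subsection{Optimal tapers for general spectra}

Without monotonicity of the spectrum, the loss of the sin function is of order $(d/\log d)^2$. No fixed taper improves this order, and the best ones improve the constant by a factor tending to nine.

\begin{theorem}\label{thm:all}
As $d\to\infty$,
\[
\inf_{\kappa\text{ a taper}}\Lambda(\kappa,\M)\sim\Big(\frac d{3\log d}\Big)^2\sim\frac{C_d}9 .
\]
\end{theorem}

\begin{proof}
For $\gamma>1$ consider the taper $\tau^\gamma(t)=G_\gamma(\min\{1,|t|^{-1/2}\})$. The substitution $s=u^{-2}$ gives $V(\tau^\gamma)=1+2\int_0^1G_\gamma(u)^2u^{-3}du$. Since $\int_0^1G_\gamma^2=1/(3\sqrt\gamma)$ and $G_\gamma$ vanishes below $1-\gamma^{-1/2}$,
\begin{equation}\label{eq:tau}
1+\frac2{3\sqrt\gamma}\le V(\tau^\gamma)\le1+\frac2{3\sqrt\gamma}\,\big(1-\gamma^{-1/2}\big)^{-3}.
\end{equation}
Fix $0<\varepsilon<1$.

For the upper bound, let $\lambda$ be a taper and put $r=V(\lambda)$. Then $\lambda(s)\le\min\{1,\sqrt{r/s}\}$ for $s>0$, so $G_\gamma\circ\lambda\le\tau^\gamma_r\le1$. Lemma~\ref{lem:bias}(a) gives $b(\tau^\gamma_r)\le\gamma b(\lambda)$ for every $m\in\M$. Therefore
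\[
\Lambda(\tau^\gamma,\M)\le\max\{\gamma,\,V(\tau^\gamma)^d\}.
\]
Take $\sqrt\gamma=(1+\varepsilon)d/(3\log d)$. By~\eqref{eq:tau}, $V(\tau^\gamma)^d=d^{2/(1+\varepsilon)+o(1)}$, which is less than $\gamma$ for large $d$.

For the lower bound, let $\kappa$ be a taper with finite loss, and let $\gamma>(1+\varepsilon)\Lambda(\kappa,\M)$. The loss of a taper is at least one, so $\gamma>1$. Dilate $\kappa$ so that $V(\kappa)^d=\gamma/\varepsilon$. Given $0<u<1$, apply~\eqref{eq:point} with $W=u^{2d}/\{\varepsilon(1-u)^2\}$. There is an $s>0$ with
\[
W(1-\kappa(s))^2+\big(V(\kappa)/s\big)^d\le\gamma W(1-u)^2=V(\kappa)^du^{2d}.
\]
It follows that $s\ge u^{-2}$ and $\kappa(s)\ge G_\gamma(u)$. As $\kappa$ is nonincreasing and $u$ is arbitrary, $\kappa\ge\tau^\gamma$. By~\eqref{eq:tau},
\[
\frac\gamma\varepsilon\ge\Big(1+\frac2{3\sqrt\gamma}\Big)^d .
\]
If $\sqrt\gamma\le(1-\varepsilon)d/(3\log d)$, the left side is at most $d^2/\varepsilon$ and the right side is at least $d^{2/(1-\varepsilon)+o(1)}$. This is impossible once $d$ exceeds a bound depending only on $\varepsilon$. Letting $\varepsilon\downarrow0$ completes the proof.
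\end{proof}

\section{Discussion}\label{sec:disc}

The sin function has the least square integral among cyclic functions, but it does not have the least loss over densities with a monotone spectrum in any dimension. For instance, the first inequality in~\eqref{eq:chain} is strict for it. Theorem~\ref{thm:opt} gives the exact room for improvement, and shows that trigonometric polynomials come arbitrarily close to using all of it. The loss of even the best kernel grows with $d$. In high dimensions, therefore, adjusting $R$ cannot replace adjusting the cyclic function.

Several questions remain. We have not found the least loss over $\M$ for fixed $d$, and Theorem~\ref{thm:all} does not cover kernels other than tapers. For $d\ge2$, our upper bounds do not cover competitors whose transform exceeds one in modulus. The inequalities for $A_n$ hold at every sample size, but their transfer to the exact mean integrated square error is asymptotic and excludes band-limited densities. Finally, the loss is defined at the best $R$, and we have not studied the choice of $R$ from the data.

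\section{Appendix}

Here $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\R)$. Limits are taken as $k\to\infty$, with $a$, $u$, $W$, $d$ and $\kappa$ fixed.

\subsection{Proof of Lemma~\ref{lem:test}}

\emph{The density.} For $k\ge1$ choose a smooth even function $\psi_k$ with values in $[0,1]$, equal to one on $[a,1]$ and vanishing outside $\{a-1/k\le|t|\le1+1/k\}$. If $a=0$, take it nonincreasing on $[0,\infty)$. Its inverse Fourier transform $\check\psi_k$ is real and satisfies $|\check\psi_k(x)|\le D_k/(1+x^2)$ for some constant $D_k$. Put $T_0=1$ and choose $T_k\ge\max\{2kT_{k-1},\,2^k\pi D_k\}$. Define
\[
\chi(t)=\frac1Z\Big\{e^{-|t|}+\sum_{k\ge1}T_k^{-2}\psi_k(t/T_k)\Big\},
\]
where $Z\ge1$ makes $\chi(0)=1$. The $k$th term of the sum has inverse transform $T_k^{-1}\check\psi_k(T_kx)$, whose modulus is at most $2^{-k}/\{\pi(1+x^2)\}$. Together these terms are dominated by the Cauchy density, which is the inverse transform of $e^{-|t|}$. So $\chi$ is the characteristic function of a bounded density $f$.

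Let $m(x)=\prod_jf(x_j)$. Since $\chi>0$, we have $m\in\M$. If $a=0$, then $\chi$ is nonincreasing on $[0,\infty)$ and $m\in\Md$. Put
\[
F=\|f\|^2,\qquad\delta_k=\frac1{ZT_k^2},\qquad\varepsilon_k=\frac{(1-a)\delta_k^2T_k}\pi,\qquad\eta_k=\frac{dF^{d-1}\varepsilon_k}W .
\]
Both $\varepsilon_k$ and $\eta_k$ are constant multiples of $T_k^{-3}$. We have
\begin{equation}\label{eq:plateau}
\chi\ge\delta_k\ \text{ on }[aT_k,T_k],\qquad\int_{T_k/k}^\infty\big(\chi(t)-\delta_k\psi_k(t/T_k)\big)^2dt=o(\varepsilon_k).
\end{equation}
The first statement is immediate. For the second, the terms of index less than $k$ vanish beyond $2T_{k-1}\le T_k/k$. The terms of larger index have total $L^2$ norm $O(\sum_{l>k}T_l^{-3/2})=o(T_k^{-3/2})$. The exponential term has norm at most $e^{-T_k/k}$ on this range, which is also $o(T_k^{-3/2})$ because $T_k\ge k^2$.

We use the sample sizes $n_k=\lceil(T_k/\pi)^d/\eta_k\rceil$, which tend to infinity. Uniformly over all kernels $\lambda$,
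\begin{equation}\label{eq:var}
\frac{V(\lambda)^d}{\pi^dn_k}=(1+o(1))\,\eta_k\Big(\frac{V(\lambda)}{T_k}\Big)^d .
\end{equation}
If $g$ is the real function with Fourier transform $\lambda\chi$, the product form of $m$ gives
\begin{equation}\label{eq:prod}
b(\lambda)=\int_{\R^d}\Big(\prod_jf(x_j)-\prod_jg(x_j)\Big)^2dx=F^d-2\langle f,g\rangle^d+\|g\|^{2d}.
\end{equation}

\emph{The competitor.} Let $\lambda^{(k)}$ be the taper given by the cyclic function
\[
\phi(x)=\frac1\pi\big\{(1-u)\sin x+u\sin((k+1)x)\big\}
\]
at $R=T_k/k$. It equals one on $[0,T_k/k)$, equals $u$ on $(T_k/k,(1+1/k)T_k)$, and vanishes beyond. Thus $V(\lambda^{(k)})=(u^2+1/k)T_k$. Write $g=f-\Delta$ in~\eqref{eq:prod}. By Parseval's identity and~\eqref{eq:plateau},
\[
\|\Delta\|^2=\frac1\pi\int_{T_k/k}^\infty(1-\lambda^{(k)})^2\chi^2\le\big((1-u)^2+o(1)\big)\varepsilon_k,\qquad
\langle f,\Delta\rangle=\frac1\pi\int_{T_k/k}^\infty(1-\lambda^{(k)})\chi^2=O(\varepsilon_k).
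\]
When we expand~\eqref{eq:prod}, the terms linear in $\langle f,\Delta\rangle$ cancel:
\[
b(\lambda^{(k)})=F^d-2\big(F-\langle f,\Delta\rangle\big)^d+\big(F-2\langle f,\Delta\rangle+\|\Delta\|^2\big)^d=dF^{d-1}\|\Delta\|^2+O(\varepsilon_k^2).
\]
Together with~\eqref{eq:var}, this gives $A_{n_k}(\lambda^{(k)})\le\eta_k\{W(1-u)^2+u^{2d}+o(1)\}$.

\emph{The given kernel.} The loss of $\kappa$ is at most $\gamma$, so there are $R_k=\rho_kT_k>0$ with
\begin{equation}\label{eq:upper}
A_{n_k}(\kappa_{R_k})\le\eta_k\big[\gamma\{W(1-u)^2+u^{2d}\}+o(1)\big].
\end{equation}
Let $g_k$ have Fourier transform $\kappa_{R_k}\chi$. Since $b(\kappa_{R_k})\to0$, the function $\prod_jg_k(x_j)$ converges to $m$ in $L^2(\R^d)$. Hence $\|g_k\|^2\to F$ and $|\langle f,g_k\rangle|\to F$. For large $k$ put $z_k=\langle f,g_k\rangle/\|g_k\|^2$ and $c_k=|z_k|$. Then
\[
c_k\to1,\qquad\|f-z_kg_k\|^2=F-\frac{\langle f,g_k\rangle^2}{\|g_k\|^2}\to0 .
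\]
The integrated square bias is at least the squared distance from $m$ to the line spanned by $\prod_jg_k(x_j)$. Therefore
\[
b(\kappa_{R_k})\ge F^d-\Big(\frac{\langle f,g_k\rangle^2}{\|g_k\|^2}\Big)^d=(1+o(1))\,dF^{d-1}\|f-z_kg_k\|^2 .
\]
By Parseval's identity and the first part of~\eqref{eq:plateau},
\[
\|f-z_kg_k\|^2\ge\frac{\delta_k^2}\pi\int_{aT_k}^{T_k}\big|1-z_k\kappa(t/R_k)\big|^2dt\ge\frac{\varepsilon_k}{1-a}\int_a^1\big(1-c_k|\kappa(t/\rho_k)|\big)^2dt .
\]
Adding~\eqref{eq:var}, we obtain
\[
A_{n_k}(\kappa_{R_k})\ge(1+o(1))\,\eta_k\left\{\frac W{1-a}\int_a^1\big(1-c_k|\kappa(t/\rho_k)|\big)^2dt+\big(\rho_kV(\kappa)\big)^d\right\}.
\]
Comparison with~\eqref{eq:upper} proves the lemma.\qed

\subsection{Competitors that are not monotone}\label{sec:nec}

No finite constant can replace $C_d$ in~\eqref{eq:sinbound} if $\lambda$ is only required to take values in $[0,1]$. To see this, use the density above with $0<a<1$ and $W=1$. Let $\lambda$ be the indicator of the union of $[-T_k/k,T_k/k]$ and the support of $\psi_k(\cdot/T_k)$. By~\eqref{eq:plateau}, \eqref{eq:var} and~\eqref{eq:prod},
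\[
A_{n_k}(\lambda)\le\eta_k\{(1-a)^d+o(1)\}.
\]
For the sin function, $R\ge aT_k$ gives a variance term of at least $\eta_k(a^d+o(1))$, while $R<aT_k$ gives $b(\sigma_R)\ge F^d-(F-\varepsilon_k)^d=\eta_k(1+o(1))$. The ratio of the two errors is thus at least $\{a/(1-a)\}^d+o(1)$, which is unbounded as $a\uparrow1$.

\begin{thebibliography}{13}

\bibitem[Cavalier and Tsybakov(2001)]{CT01}
L.~Cavalier and A.~B. Tsybakov.
\newblock Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation.
\newblock \emph{Mathematical Methods of Statistics}, 10:247--282, 2001.

\bibitem[Cline(1988)]{Cline88}
D.~B.~H. Cline.
\newblock Admissible kernel estimators of a multivariate density.
\newblock \emph{Annals of Statistics}, 16:1421--1427, 1988.

\bibitem[Davis(1977)]{Davis77}
K.~B. Davis.
\newblock Mean integrated square error properties of density estimates.
\newblock \emph{Annals of Statistics}, 5:530--535, 1977.

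\bibitem[Devroye(1992)]{Devroye92}
L.~Devroye.
\newblock A note on the usefulness of superkernels in density estimation.
\newblock \emph{Annals of Statistics}, 20:2037--2056, 1992.

\bibitem[Donoho et~al.(1990)]{DLM90}
D.~L. Donoho, R.~C. Liu, and B.~MacGibbon.
\newblock Minimax risk over hyperrectangles, and implications.
\newblock \emph{Annals of Statistics}, 18:1416--1437, 1990.

\bibitem[Epanechnikov(1969)]{Epa69}
V.~A. Epanechnikov.
\newblock Non-parametric estimation of a multivariate probability density.
\newblock \emph{Theory of Probability and Its Applications}, 14:153--158, 1969.

\bibitem[Glad et~al.(2026)]{GHU}
I.~K. Glad, N.~L. Hjort, and N.~G. Ushakov.
\newblock Density estimation using the sinc kernel.
\newblock arXiv:2605.07967, 2026.

\bibitem[Ho and Walker(2020)]{HW20}
N.~Ho and S.~G. Walker.
\newblock Multivariate smoothing via the Fourier integral theorem and Fourier kernel.
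\newblock arXiv:2012.14482, 2020.

\bibitem[Ho and Walker(2021)]{HW21}
N.~Ho and S.~G. Walker.
\newblock On integral theorems and their statistical properties.
\newblock arXiv:2107.10947, 2021.

\bibitem[Pinsker(1980)]{Pinsker80}
M.~S. Pinsker.
\newblock Optimal filtering of square-integrable signals in Gaussian noise.
\newblock \emph{Problems of Information Transmission}, 16:120--133, 1980.

\bibitem[Politis and Romano(1999)]{PR99}
D.~N. Politis and J.~P. Romano.
\newblock Multivariate density estimation with general flat-top kernels of infinite order.
\newblock \emph{Journal of Multivariate Analysis}, 68:1--25, 1999.

\bibitem[Rigollet(2006)]{Rigollet06}
P.~Rigollet.
\newblock Adaptive density estimation using the blockwise Stein method.
\newblock \emph{Bernoulli}, 12:351--370, 2006.

\bibitem[Watson and Leadbetter(1963)]{WL63}
G.~S. Watson and M.~R. Leadbetter.
\newblock On the estimation of the probability density, I.
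\newblock \emph{Annals of Mathematical Statistics}, 34:480--491, 1963.

\end{thebibliography}

\end{document}
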